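\documentclass{amsart}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title[Optimal Krishna-Parthasarathy principle for small overlaps]{Optimal Krishna-Parthasarathy Entropic Uncertainty Principle for Small Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Maassen-Uffink and Krishna-Parthasarathy principles, and their extension to continuous operator-valued Parseval frames, bound a sum of two entropies from below by $-2\log M$, where $M$ is the overlap. We add an explicit nonnegative remainder, depending on the vector, over arbitrary measure spaces whenever the entropy sum is defined. For counting measures we improve the constant itself. If $0<M\leq 1$ and $\theta$ is the fractional part of $M^{-2}$, then the best dimension-free bound depending only on $M$ exceeds $-2\log M$ by at least $\frac1{30}M^2\theta\log(1/\theta)$ and by at most $M^2\theta\log(1/\theta)$. For all $M$ below an absolute constant, which we do not compute, we determine this best bound exactly. It is attained by two orthonormal bases. An application to compact groups is included.
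\end{abstract}

\maketitle

\section{Introduction}
A unit vector $h$ and an orthonormal basis $\{\tau_j\}$ of a finite dimensional Hilbert space $\mathcal H$ determine probabilities $p_j=|\langle h,\tau_j\rangle|^2$. Their \textbf{Shannon entropy} is
\begin{align*}
S_\tau(h)=H(p)\coloneqq-\sum_j p_j\log p_j .
\end{align*}
Logarithms are natural and $0\log0=0$. We write $\eta(s)\coloneqq-s\log s-(1-s)\log(1-s)$. Deutsch \cite{D} bounded the sum of two such entropies from below in 1983. A stronger bound was conjectured by Kraus \cite{K} and proved in 1988.

\begin{theorem}\cite{MU} (\textbf{Maassen-Uffink Entropic Uncertainty Principle})\label{MU}
If $\{\tau_j\}$ and $\{\omega_k\}$ are orthonormal bases of $\mathcal H$ with overlap $M\coloneqq\max_{j,k}|\langle\tau_j,\omega_k\rangle|$, then $S_\tau(h)+S_\omega(h)\geq-2\log M$ for every unit vector $h$.
\end{theorem}

In 2002, Krishna and Parthasarathy \cite{KP} passed from bases to general quantum measurements. For projective measurements $\{P_j\}$, $\{Q_k\}$, they showed that $M$ can be taken to be the maximum of $|\langle P_jh,Q_kh\rangle|/(\|P_jh\|\|Q_kh\|)$. In 2024, Mahesh Krishna obtained the following version for frames. Its terms are defined in Section \ref{CONT}.

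\begin{theorem}\cite{MK} (\textbf{Continuous Krishna-Parthasarathy Entropic Uncertainty Principle})\label{MK}
If $\{A_\alpha\}_{\alpha\in\Omega}$ and $\{B_\beta\}_{\beta\in\Delta}$ are continuous operator-valued Parseval frames over finite measure spaces, then
\begin{align*}
S_A(h)+S_B(h)\geq-2\log\Big(\sup_{\alpha,\beta}\|B_\beta A_\alpha^*\|\Big)
\end{align*}
for every unit vector $h$ which is annihilated by no $A_\alpha$ and no $B_\beta$.
\end{theorem}

Related principles for measure spaces and frames appear in \cite{FL,R,FBTSC,SNM}. For a given pair of measurements one can often do better by using more information. This may be the second largest overlap \cite{CP}, norms of submatrices \cite{RPZ}, $\ell^p\to\ell^{p'}$ norms \cite{RM} or a recovery map \cite{BWW}.

Less is known about bounds in terms of $M$ alone. Equality in Theorem \ref{MU} forces $M^{-2}$ to be an integer \cite{A}, but this gives no gap uniform in the dimension. The best bound is known for large overlaps.

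\begin{theorem}\cite{VS,ZBP} (\textbf{Optimal Principle for Large Overlaps})\label{VS}
For pairs of orthonormal bases with overlap $M>1/\sqrt2$, the best lower bound for $S_\tau(h)+S_\omega(h)$ depending only on $M$ is
\begin{align*}
\min_{0\leq\gamma\leq\phi}\big\{\eta(\sin^2\gamma)+\eta(\sin^2(\phi-\gamma))\big\},\qquad \phi=\arccos M.
\end{align*}
\end{theorem}

For $M\leq1/\sqrt2$, de Vicente and S\'anchez-Ruiz \cite{VS} examined the candidate obtained by taking $h$ to be a basis vector, and reported that it fails. Zozor, Bosyk and Portesi \cite{ZBP} formulated the general problem of finding the best bound for a given overlap. When $M\leq1/2$, we know of no earlier bound depending only on $M$ which exceeds $-2\log M$. This leads to two questions.
\begin{enumerate}
\item Which explicit remainder can be added in Theorem \ref{MK}?
\item For discrete frames, what is the best dimension-free bound in terms of $M$?
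\end{enumerate}
Theorem \ref{REM} answers the first question. To describe our results on the second, let $0<M\leq1$ and put
\begin{align}\label{NOT}
N\coloneqq M^{-2},\quad n\coloneqq\lfloor N\rfloor,\quad\theta\coloneqq N-n,\quad\kappa\coloneqq-\theta\log\theta,\quad\phi\coloneqq\arccos\sqrt{n/N},
\end{align}
\begin{align}\label{PHI}
J(s,r)\coloneqq\eta(s)+\eta(r)+(1+s-r)\log n,\qquad
\Phi(N)\coloneqq\min_{0\leq\gamma\leq\phi}J\big(\sin^2\gamma,\sin^2(\phi-\gamma)\big).
\end{align}
Let $C(N)$ be the infimum of $S_A(h)+S_B(h)$ over all unit vectors and all pairs of operator-valued Parseval frames over counting measures with $\sup\|B_kA_j^*\|\leq M$. Proposition \ref{EX} and Theorem \ref{GAP} give
\begin{align}\label{TWO}
\log N+\frac{\kappa}{30N}\leq C(N)\leq\Phi(N)\leq\log N+\frac\kappa N,\qquad\forall N\geq1.
\end{align}
The last expression is the candidate of \cite{VS}. Our main result, Theorem \ref{MAIN}, says that there is an absolute constant $N_0$ such that
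\begin{align*}
C(N)=\Phi(N),\qquad\forall N\geq N_0.
\end{align*}
For $n=1$, Formula (\ref{PHI}) is the expression in Theorem \ref{VS}.

The proof first locates the vectors of nearly minimal entropy and then estimates the entropy exactly near them. A similar plan, with minimizers that are small rotations of basis vectors, was used for the asymptotics of Haar random bases in \cite{ABBG}. Our second step contains a quantitative form of the Landau-Pollak inequality \cite{LP}, on which Theorem \ref{VS} rests. We also use the operator monotonicity of the logarithm, a familiar tool for uncertainty relations (see \cite{CCYZ,CP}).

\section{Continuous Krishna-Parthasarathy Entropic Uncertainty Principle with Remainder}\label{CONT}
From now on $\mathcal H$ and $\mathcal H_0$ are real or complex Hilbert spaces of any dimension.

\begin{definition}(see \cite{MK})
Let $(\Omega,\mu)$ be a measure space. Bounded operators $A_\alpha:\mathcal H\to\mathcal H_0$, $\alpha\in\Omega$, form a \textbf{continuous operator-valued Parseval frame} if, for every $\xi\in\mathcal H$, the map $\alpha\mapsto A_\alpha\xi$ is weakly measurable, its norm is measurable, and $\int_\Omega\|A_\alpha\xi\|^2\,d\mu(\alpha)=\|\xi\|^2$. The entropy of the frame at a unit vector $h$ is
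\begin{align*}
S_A(h)\coloneqq-\int_\Omega\|A_\alpha h\|^2\log\|A_\alpha h\|^2\,d\mu(\alpha).
\end{align*}
\end{definition}

Fix two such frames, $\{A_\alpha\}$ over $(\Omega,\mu)$ and $\{B_\beta\}$ over $(\Delta,\nu)$, and a unit vector $h$.

\begin{definition}
A number $M\in(0,\infty)$ is an \textbf{overlap bound at $h$} if
\begin{align*}
|\langle A_\alpha^*A_\alpha h,B_\beta^*B_\beta h\rangle|\leq M\|A_\alpha h\|\|B_\beta h\|,\qquad\forall\alpha\in\Omega,\ \beta\in\Delta.
\end{align*}
\end{definition}

Every $M\geq\sup\|B_\beta A_\alpha^*\|$ qualifies. For projections, the least such $M$ is the quantity of Krishna and Parthasarathy. Given an overlap bound $M$, put
\begin{align*}
p(\alpha)\coloneqq\|A_\alpha h\|^2,\qquad q(\beta)\coloneqq\|B_\beta h\|^2,\qquad u(\alpha,\beta)\coloneqq p(\alpha)q(\beta)/M^2.
\end{align*}
Let $\E$ denote expectation for the product of the probability measures $p\,d\mu$ and $q\,d\nu$. The next lemma takes the place of Riesz-Thorin interpolation.

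\begin{lemma}\label{RES}
For $\lambda>0$, let $f\coloneqq p/(p+\lambda)$ and $g\coloneqq M^2/(M^2+\lambda q)$. Then
\begin{align}\label{R1}
\E(g-f)\geq\E\Big(\sqrt{f(1-f)}-\sqrt{g(1-g)}\Big)^2.
\end{align}
Moreover,
\begin{align}\label{R2}
\E\,\frac{u-1}{u+1}\leq0.
\end{align}
\end{lemma}
\begin{proof}
Define the weak integrals $x_f\coloneqq\int fA_\alpha^*A_\alpha h\,d\mu$ and $y_g\coloneqq\int gB_\beta^*B_\beta h\,d\nu$. The Cauchy-Schwarz inequality and the frame identity give $\|x_f\|^2\leq\E f^2$, $\|y_g\|^2\leq\E g^2$ and $y_g+y_{1-g}=h$. Writing the inner product as an iterated integral, we get
\begin{align*}
|\langle x_f,y_{1-g}\rangle|\leq M\int_\Omega f\sqrt p\,d\mu\int_\Delta(1-g)\sqrt q\,d\nu=\E\sqrt{f(1-f)g(1-g)},
\end{align*}
because $f\sqrt p=p\sqrt{f(1-f)/\lambda}$ and $M(1-g)\sqrt q=q\sqrt{\lambda g(1-g)}$. Hence
\begin{align*}
2\E f=2\langle x_f,y_g+y_{1-g}\rangle\leq\E f^2+\E g^2+2\E\sqrt{f(1-f)g(1-g)},
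\end{align*}
which rearranges to (\ref{R1}). In particular $\E f\leq\E g$. Put $\lambda=p(\alpha')$ and integrate against $p(\alpha')\,d\mu(\alpha')$. By symmetry in $\alpha$ and $\alpha'$ the left side becomes $1/2$. The right side becomes $\E(1+u)^{-1}$. This is (\ref{R2}).
\end{proof}

Define
\begin{align*}
\Psi(u)\coloneqq2-\frac{2\sqrt u\log u}{u-1}\quad(u>0,\ u\neq1),\qquad\Psi(1)\coloneqq0.
\end{align*}
Since $\Psi(e^{2t})=2-2t/\sinh t$ and $(\sinh t)/t\geq1+t^2/6$, we have
\begin{align}\label{PSI}
\Psi(u)\geq\frac{2\log^2u}{24+\log^2u}\geq\frac2{25}\min\{1,\log^2u\}.
\end{align}

\begin{theorem}\label{REM}
Let $(\Omega,\mu)$ and $(\Delta,\nu)$ be arbitrary measure spaces, and let $M$ be an overlap bound at $h$. Suppose that $S_A(h)$ and $S_B(h)$ exist in $[-\infty,\infty]$ and are not infinite with opposite signs. (This is automatic for two finite measures and for two counting measures.) Then
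\begin{align*}
S_A(h)+S_B(h)\geq-2\log M+\int_\Omega\int_\Delta p(\alpha)q(\beta)\,\Psi\Big(\frac{p(\alpha)q(\beta)}{M^2}\Big)\,d\nu(\beta)\,d\mu(\alpha),
\end{align*}
where the integrand is $0$ when $pq=0$. In particular, $S_A(h)+S_B(h)=-2\log M$ if and only if $u=1$ almost surely.
\end{theorem}
\begin{proof}
We integrate (\ref{R1}) against $d\lambda/\lambda$. Wherever $pq>0$, partial fractions give
\begin{gather*}
\int_0^\infty(g-f)\frac{d\lambda}\lambda=-\log u,\qquad\int_0^\infty f(1-f)\frac{d\lambda}\lambda=\int_0^\infty g(1-g)\frac{d\lambda}\lambda=1,\\
\int_0^\infty\sqrt{f(1-f)g(1-g)}\,\frac{d\lambda}\lambda=1-\frac{\Psi(u)}2.
\end{gather*}
The sign of $g-f$ does not depend on $\lambda$. By hypothesis, the positive or the negative part of $\log u$ has finite expectation. So Tonelli's theorem, applied to the two parts, gives $\E(-\log u)\geq\E\Psi(u)$. Finally $\E(-\log u)=S_A(h)+S_B(h)+2\log M$. The last assertion follows from this identity and (\ref{PSI}).
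\end{proof}

\begin{remark}
Over general measure spaces, no function of $M$ alone improves $-2\log M$. Indeed, take one-point spaces of measures $1$ and $M^{-2}$, with $A=I$ and $B=MI$. Then $S_A(h)+S_B(h)=-2\log M$.
\end{remark}

\section{Optimal Krishna-Parthasarathy Entropic Uncertainty Principle for Small Overlaps}
In this section both measures are counting measures, $0<M\leq1$, and we use the notation (\ref{NOT}) and (\ref{PHI}). Discrete measurements $\{P_j\}$ by positive operators are included by taking $A_j=P_j^{1/2}$. Note that $\kappa\leq\min\{1/e,1-\theta\}$. Taking $\gamma=0$ in (\ref{PHI}) gives
\begin{align}\label{UP}
\Phi(N)\leq J(0,\theta/N)=\log N+\kappa/N.
\end{align}

\begin{proposition}\label{EX}
For every $N\geq1$ there are two orthonormal bases of a finite dimensional space, with overlap exactly $M$, and a unit vector $h$ such that $S_\tau(h)+S_\omega(h)=\Phi(N)$.
\end{proposition}
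\begin{proof}
In $\mathbb R^{n+1}$ let $\xi=(1,0,\dots,0)$ and $\zeta=n^{-1/2}(0,1,\dots,1)$. Let $P$ be the orthogonal projection onto their span. Define a symmetric matrix $T$ with $T^2=P$ by
\begin{align*}
T\xi=-\sin\phi\,\xi+\cos\phi\,\zeta,\qquad T\zeta=\cos\phi\,\xi+\sin\phi\,\zeta,\qquad T(I-P)=0.
\end{align*}
Its entries have moduli $M\sqrt\theta$, $M$ and $M\sqrt\theta/n$. Let $\gamma$ attain the minimum in (\ref{PHI}), and let $h=\cos\gamma\,\xi+\sin\gamma\,\zeta$. Then $Th=-\sin(\phi-\gamma)\xi+\cos(\phi-\gamma)\zeta$. So the entropies of the squared coordinates of $h$ and $Th$ add up to $\Phi(N)$.

The matrix $\left(\begin{smallmatrix}T&I-P\\I-P&T\end{smallmatrix}\right)$ is orthogonal. Extend it by the identity to a matrix $U_0$ on $\mathbb R^{n+1}\oplus\mathbb R^{2^l}$. Let $W$ be the $l$-th tensor power of the plane rotation by $\pi/6$, and put $U=(I\oplus W)U_0(I\oplus W)$. The upper left block of $U$ is $T$, and $U(h\oplus0)=Th\oplus0$. All entries of $W$ and $W^2$ have modulus at most $(\sqrt3/2)^l$. Hence the entries of the other three blocks of $U$ tend uniformly to $0$ as $l\to\infty$. For large $l$, take the standard basis and the rows of $U$.
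\end{proof}

We turn to lower bounds. Let $M$ be an overlap bound at $h$, and suppose that $S\coloneqq H(p)+H(q)$ is finite. We discard the indices with $p_j=0$ or $q_k=0$. The numbers $u_{jk}=Np_jq_k$ satisfy
\begin{align*}
\sum u=N,\qquad D\coloneqq N(S-\log N)=-\sum u\log u.
\end{align*}
Call a pair $(j,k)$ \textbf{large} if $u_{jk}\geq1/e$, and \textbf{small} otherwise. Let $m$ be the number of large pairs and let $R\coloneqq\sum_{\rm small}u$. Put $\psi(u)\coloneqq u\log u-u+1$, so that $0\leq\psi(u)\leq(u-1)^2$.

\begin{lemma}\label{COUNT}
We have
\begin{gather}
D\geq\sum u\Psi(u)\geq\frac2{25}\sum u\min\{1,\log^2u\}\geq\frac{2R}{25},\label{C1}\\
D=m-N+R-\sum_{\rm large}\psi(u)+\sum_{\rm small}u\log\frac1u,\label{C2}\\
N-m-R\leq\sum_{\rm small}\frac{2u(1-u)}{1+u}\leq2R.\label{C3}
\end{gather}
If $D\leq1$, then $\max u=O(1)$, $R=O(D)$ and $|m-N|=O(D)$, with absolute constants.
\end{lemma}
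\begin{proof}
Theorem \ref{REM} and (\ref{PSI}) give (\ref{C1}). Since $\sum_{\rm large}(1-u)=m-N+R$, we have (\ref{C2}). Inequality (\ref{R2}) says that $\sum2u(u-1)/(u+1)\leq0$. Each summand is at least $u-1$, and using this for the large pairs gives (\ref{C3}).

Let $D\leq1$. By (\ref{C1}), $\max u\leq25/2$ and $R=O(D)$. On $[1/e,25/2]$ we have $\psi(u)=O(u\Psi(u))$. Thus (\ref{C1}) and (\ref{C2}) give $m-N\leq O(D)$. Also $N-m\leq3R$ by (\ref{C3}).
\end{proof}

\begin{theorem}\label{GAP}
For operator-valued Parseval frames over counting measures, with overlap bound $M=N^{-1/2}\leq1$ at a unit vector $h$,
\begin{align*}
S_A(h)+S_B(h)\geq\log N+\frac{\kappa}{30N}.
\end{align*}
\end{theorem}
\begin{proof}
Suppose that $D<\kappa/30$. Since $\kappa\leq1/e$, (\ref{C1}) gives $\max u\leq e$ and $R<1/6$. For $u=e^v$ with $|v|\leq1$,
\begin{align*}
\psi(u)=uv^2\int_0^1(1-t)e^{-tv}\,dt\leq(e-2)uv^2\leq9u\Psi(u).
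\end{align*}
Adding nine times the first inequality of (\ref{C1}) to (\ref{C2}), we get
\begin{align}\label{TEN}
10D\geq m-N+R+\sum_{\rm small}u\Big(\log\frac1u+9\Psi(u)\Big).
\end{align}
If $m\geq n+1$, then $10D\geq1-\theta\geq\kappa$, a contradiction. So $m\leq n$, and (\ref{C3}) gives $R\geq\theta/3$. For $u=e^{-v}$ with $v>1$,
\begin{align*}
\frac{2(1-u)}{1+u}=2\tanh\frac v2\leq\min\{v,2\}\leq1+9\Psi(u).
\end{align*}
The last inequality follows from (\ref{PSI}) on considering $v\leq3/2$ and $v\geq3/2$ separately. Now (\ref{C3}) and (\ref{TEN}) give
\begin{align*}
10D\geq\sum_{\rm small}u\Big(\log\frac1u-1\Big)\geq R\log\frac1{eR}.
\end{align*}
The right side is concave in $R\in[\theta/3,1/6]$. It is at least $\kappa/3$ at $R=\theta/3$. At $R=1/6$ it equals $(\log6-1)/6>1/(3e)\geq\kappa/3$. Hence $10D\geq\kappa/3$, again a contradiction.
\end{proof}

The exact bound needs three lemmas and a theorem of L\"owner. The first lemma is a form of Naimark's dilation.

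\begin{lemma}\label{DIL}
If $M$ is an overlap bound at $h$, then some real Hilbert space contains orthonormal systems $\{\tau_j\}$ and $\{\omega_k\}$ such that
\begin{align}\label{ON}
\sum_j\sqrt{p_j}\,\tau_j=\sum_k\sqrt{q_k}\,\omega_k,\qquad|\langle\tau_j,\omega_k\rangle|\leq M,\quad\forall j,k.
\end{align}
Conversely, probability vectors satisfying (\ref{ON}) come from two operator-valued Parseval frames with overlap bound $M$ at the common sum.
\end{lemma}
\begin{proof}
The map $\xi\mapsto(\langle A_j\xi,A_jh\rangle/\sqrt{p_j})_j$ is a contraction from $\mathcal H$ to $\ell^2$. Its adjoint $V$ sends the $j$-th standard vector to $A_j^*A_jh/\sqrt{p_j}$, and sends $\sqrt p$ to $h$. Define $W$ in the same way from $\{B_k\}$. Consider the isometries
\begin{align*}
a\mapsto\big(Va,(I-V^*V)^{1/2}a,0\big),\qquad b\mapsto\big(Wb,0,(I-W^*W)^{1/2}b\big).
\end{align*}
They send $\sqrt p$ and $\sqrt q$ to $(h,0,0)$. Let $\tau_j$ and $\omega_k$ be the images of the standard vectors, and use the real part of the inner product. For the converse, take the rank one projections onto the vectors of each system, together with the projection onto the orthogonal complement of that system.
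\end{proof}

The second lemma is a stable form of the classical minimization of entropy under a bound on the largest probability (see \cite{VS}). For $\Lambda\geq9$ define $g(0)\coloneqq0$ and
\begin{align}\label{G}
g(z)\coloneqq z\,\frac{\Lambda\ell}{\Lambda+\ell}\geq z\ell-\frac{z\ell^2}\Lambda,\qquad\ell=\log\frac1z,\quad0<z\leq1.
\end{align}
Differentiation gives $-g''(z)\geq e^\ell(1+\ell/\Lambda)^{-2}\geq1$. So $g(z)$ and $g(z)-z(1-z)/2$ are concave on $[0,1]$. Both vanish at $0$ and $1$.

\begin{lemma}\label{PERT}
Let $x$ and $y=\sum_k\sqrt{q_k}\,\omega_k$ be unit vectors in a real Hilbert space, where $\{\omega_k\}$ is a finite orthonormal system. Let $T>0$ have integer part $l$ and fractional part $\vartheta$. Suppose that $z_k\coloneqq T\langle x,\omega_k\rangle^2\leq1$ and $Tq_k\leq e^{\Lambda/4}$ for all $k$. Let $l-d$ be the sum of the $l$ largest $z_k$, with zeros appended if necessary. Then
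\begin{align*}
H(q)+2\Lambda\|x-y\|^2\geq\log T+\frac1T\Big(g(\vartheta)+\frac{(1-\vartheta)d}2\Big).
\end{align*}
\end{lemma}
\begin{proof}
We claim that, for $0\leq U\leq1$ and $0\leq V\leq e^{\Lambda/8}$,
\begin{align}\label{PW}
V^2-U^2-V^2\log V^2+2\Lambda(V-U)^2\geq g(U^2).
\end{align}
If $V\geq2U$, then $2(V-U)^2\geq U^2+V^2/4$. So the left side is at least $\Lambda U^2\geq g(U^2)$. If $V<2U$, put $\ell=-\log U^2$. The first three terms equal $\ell V^2-U^2\psi(V^2/U^2)$, which is at least $\ell V^2-9(V-U)^2$. The minimum of $\ell V^2+\Lambda(V-U)^2$ over $V$ is $g(U^2)$. This proves (\ref{PW}).

Append finitely many indices with $q_k=0$ and $z_k\in[0,1]$, so that $\sum z_k=T$ and there are more than $l$ indices. Let $d'$ be the value of $d$ for the longer list. Summing (\ref{PW}) with $U=\sqrt{z_k}$ and $V=\sqrt{Tq_k}$ gives
\begin{align*}
T\big(H(q)-\log T+2\Lambda\|x-y\|^2\big)\geq\sum g(z_k)\geq g(\vartheta)+\frac12\Big(\sum z_k(1-z_k)-\vartheta(1-\vartheta)\Big).
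\end{align*}
The second inequality holds because a concave function on the polytope $\{0\leq z_k\leq1,\ \sum z_k=T\}$ is least at a vertex. The vertices are the permutations of $(1,\dots,1,\vartheta,0,\dots,0)$.

Let $z_*$ be the $(l+1)$-th largest entry. Then $z_*\leq\vartheta+d'$, and
\begin{align*}
\sum z_k(1-z_k)\geq z_*d'+(1-z_*)(\vartheta+d')\geq\vartheta(1-\vartheta)+(1-\vartheta)d'.
\end{align*}
The appended entries can be chosen arbitrarily small, and then $d'\to d$.
\end{proof}

\begin{theorem}\cite{L} (\textbf{L\"owner Theorem})\label{LOW}
If $Z_1\leq Z_2$ are bounded positive invertible operators on a Hilbert space, then $\log Z_1\leq\log Z_2$.
\end{theorem}

\begin{lemma}\label{SCAL}
There is an absolute constant $n_0$ with the following property. For $n\geq n_0$ and $L\geq2\log n$, put
\begin{align*}
K\coloneqq\frac L3+\log n,\qquad c\coloneqq1+\frac{7\log n}{2L},\qquad f(z)\coloneqq c\log\frac{z+c-1}c.
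\end{align*}
Then $f(1)=0$, $f(0)\geq-K$, $f(z)\leq c\log z$ for $z\geq1$, and
\begin{align}\label{SC}
a^2\log z\leq K(a-b)^2+b^2f(z),\qquad\forall a,b\in\mathbb R,\ 0<z\leq n.
\end{align}
\end{lemma}
\begin{proof}
The assertions for $z\geq1$ preceding (\ref{SC}) are immediate. For $\ell<K$, the maximum of $a^2\ell-K(a-b)^2$ over $a$ is $b^2K\ell/(K-\ell)$. So it suffices to prove
\begin{align}\label{SC2}
f(e^\ell)\geq\frac{K\ell}{K-\ell},\qquad\forall\ell\leq\log n;
\end{align}
letting $\ell\to-\infty$ then gives $f(0)\geq-K$. Both sides vanish at $\ell=0$. Their derivatives are the reciprocals of
\begin{align*}
1+\frac{c-1}c(e^{-\ell}-1)\qquad\text{and}\qquad(1-\ell/K)^2.
\end{align*}
For large $n$ we have $K(c-1)/c\geq\log n\geq2$. So for $\ell\leq0$ the first expression is at least $1+(2|\ell|+\ell^2)/K$, which is at least the second. This proves (\ref{SC2}) for $\ell\leq0$.

For $\ell>0$, since $c\leq3$,
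\begin{align*}
f(e^\ell)-\ell=(c-1)\int_0^\ell\frac{e^t-1}{e^t+c-1}\,dt\geq(c-1)I(\ell),\qquad I(\ell)\coloneqq\int_0^\ell\frac{e^t-1}{e^t+2}\,dt.
\end{align*}
The continuous function $\ell^2/I(\ell)$ is bounded near $0$ and asymptotic to $\ell$ at infinity. For large $n$ it is therefore at most $\frac76\log n$ on $(0,\log n]$. On this interval we get $f(e^\ell)-\ell\geq3\ell^2/L\geq\ell^2/(K-\ell)$, which is (\ref{SC2}).
\end{proof}

We can now prove the main result.

\begin{theorem}(\textbf{Optimal Principle for Small Overlaps})\label{MAIN}
There is an absolute constant $N_0$ with the following property. Let $\{A_j\}$ and $\{B_k\}$ be operator-valued Parseval frames over counting measures, and let $h$ be a unit vector. Suppose that $N\geq N_0$ and that $M=N^{-1/2}$ is an overlap bound at $h$; this holds if $\sup\|B_kA_j^*\|\leq M$. Then
\begin{align*}
S_A(h)+S_B(h)\geq\Phi(N).
\end{align*}
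For each such $N$, equality is attained by two orthonormal bases with overlap $M$.
\end{theorem}
\begin{proof}
Equality is supplied by Proposition \ref{EX}. Suppose that there is a sequence of examples with $S<\Phi(N)$ and $N\to\infty$. The symbols $O$ and $o$ refer to this sequence, and all assertions are for its sufficiently late terms. Put $\varepsilon\coloneqq1-\theta$. By (\ref{UP}) and (\ref{C1}),
\begin{align*}
0\leq D<\kappa\leq\varepsilon.
\end{align*}
By Lemma \ref{DIL} we may assume (\ref{ON}), with $h$ now denoting the common sum.

We may also assume that $p$ and $q$ each have more than $n$ positive entries. To see this, take an integer $l>N$, the standard basis $\{e_i\}$ of $\mathbb R^l$, and $\xi=l^{-1/2}\sum e_i$. In a new orthogonal summand $\mathbb R^l\otimes\mathbb R^l$, adjoin the vectors $e_i\otimes\xi$ to the first system and $\xi\otimes e_i$ to the second. The new cross inner products are $0$ or $1/l\leq M$. Replace $h$ by $\sqrt{1-\delta}\,h\oplus\sqrt\delta\,\xi\otimes\xi$. For small $\delta>0$ the inequality $S<\Phi(N)$ persists.

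For finite nonempty index sets $E$ and $F$, put $s\coloneqq\sum_{j\notin E}p_j$ and $r\coloneqq\sum_{k\notin F}q_k$. Let $p'$ and $q'$ be $p$ and $q$ conditioned on $E$ and $F$, and define
\begin{align*}
x\coloneqq\sum_{j\in E}\sqrt{p_j'}\,\tau_j,\qquad y\coloneqq\sum_{k\in F}\sqrt{q_k'}\,\omega_k,\qquad t\coloneqq\langle x,y\rangle.
\end{align*}
Then
\begin{align}\label{NEAR}
\|x-h\|^2\leq2s,\qquad\|y-h\|^2\leq2r,\qquad\|x-y\|^2\leq4(s+r).
\end{align}
If $|E||F|=n$, then $s,r>0$ and $t^2\leq n/N$. In that case we put
\begin{align*}
L_1\coloneqq\log\frac{n(1-s)}s,\qquad L_2\coloneqq\log\frac{1-r}{nr},\qquad\sigma\coloneqq\frac nN-t^2\geq0.
\end{align*}

\medskip\noindent\textbf{Step 1: Choice of $E$ and $F$.}
We claim that, after passing to a subsequence and possibly interchanging the two systems, there are $E$ and $F$ with $|E||F|=n$ such that
\begin{align}\label{LOC}
s\leq r=O(1/N),\qquad L_2>0,\qquad|E|\max p_j'=O(1),\qquad|F|\max q_k'=O(1),
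\end{align}
and one of the following holds:
\begin{enumerate}[\upshape(i)]
\item $L_2\to\infty$;
\item $|E|=1$ and $N\sigma=o(L_2)$.
\end{enumerate}

Suppose first that $\theta\to0$. Then $D\to0$. By (\ref{C1}), $u=1+o(1)$ uniformly on large pairs and $u=o(1)$ uniformly on small pairs. Since $u_{jk}u_{j'k'}=u_{jk'}u_{j'k}$, the large pairs form a product $E\times F$. Lemma \ref{COUNT} gives $m=N+o(1)$, so $|E||F|=n$. The ratios of the $p_j$ on $E$ tend uniformly to $1$, and likewise for the $q_k$ on $F$. Also $Ns,Nr\leq R=o(1)$. After arranging $s\leq r$, we have (\ref{LOC}) and (i).

Otherwise we may assume that $\theta$ is bounded away from $0$. Let $p_1$ and $q_1$ be the largest entries. By Lemma \ref{COUNT}, $1/e\leq u_{11}=O(1)$. We make the provisional choice
\begin{align*}
E=\{j:p_j\geq N^{-1/10}p_1\},\qquad F=\{k:q_k\geq N^{-1/10}q_1\}.
\end{align*}
Put $a=|E|$ and $b=|F|$, and arrange $a\leq b$. All pairs outside $E\times F$ are small, and all pairs inside have $u\geq N^{-1/5}/e$. Hence $m\leq ab\leq m+eN^{1/5}R$, and Lemma \ref{COUNT} gives
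\begin{align}\label{AB}
s,r=O(1/N),\qquad ab\leq N+O(\varepsilon N^{1/5}),\qquad b\geq\sqrt N/2.
\end{align}

We have $H(p)\geq\log(1/p_1)$ and $H(q)\geq\log(1/q_1)$, while $S=\log(1/(p_1q_1))+O(1)$. So $\log(1/p_1)\geq H(p)-O(1)$, and therefore
\begin{align*}
H(p)\geq(1-s)H(p')+s\Big(H(p)+\frac1{10}\log N-O(1)\Big).
\end{align*}
With $\Lambda\coloneqq\frac1{200}\log N$, this gives $H(p)\geq H(p')+17\Lambda s$. The same argument applies to $q$. By (\ref{NEAR}),
\begin{align}\label{SPLIT}
S\geq\big[H(p')+2\Lambda\|x-y\|^2\big]+\big[H(q')+2\Lambda\|x-y\|^2\big]+\Lambda(s+r).
\end{align}

We apply Lemma \ref{PERT} to the second bracket with $T=N/a$. This is allowed because $\langle x,\omega_k\rangle^2\leq a/N$, and because $ap_1\geq1-s$ gives $Tq_k'=O(u_{11})=O(1)$. In the same way we apply it to the first bracket with $T=N/b$.

If $N/b\geq a$, the first bracket is at least $\log a$. Otherwise $N/b=a-\zeta$, where $0<\zeta=O(\varepsilon N^{1/5}/b)=o(1)$ by (\ref{AB}). The first bracket is then at least
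\begin{align*}
\log(a-\zeta)+g(1-\zeta)/a\geq\log a-O(\zeta^2/a),
\end{align*}
and $N\zeta^2/a\leq b\zeta^2=O(\varepsilon^2N^{-1/10})$. Let $\vartheta$ and $d$ be the quantities in Lemma \ref{PERT} for the second bracket. In both cases (\ref{SPLIT}) yields
\begin{align}\label{KEY}
\kappa>D\geq a\,g(\vartheta)+\frac a2(1-\vartheta)d+\Lambda N(s+r)-o(\varepsilon^2).
\end{align}

Suppose that $a\geq2$. Since $\vartheta$ is the fractional part of $N/a$, we have $\theta/a\leq\vartheta\leq1-\varepsilon/a$. As $g$ is concave and vanishes at $0$ and $1$,
\begin{align*}
a\,g(\vartheta)\geq\min\{2g(\theta/2),\,2g(1-\varepsilon/2)\}.
\end{align*}
By (\ref{G}) and the expansion $-(1-z)\log(1-z)=z-\sum_{i\geq2}z^i/(i(i-1))$,
\begin{align*}
2g(\theta/2)\geq\kappa+\theta\log2-o(1),\qquad2g(1-\varepsilon/2)\geq\kappa+\varepsilon^2/4-o(\varepsilon^2).
\end{align*}
This contradicts (\ref{KEY}). Hence $a=1$, $x=\tau_1$ and $\vartheta=\theta$. Since $\theta\log^2\theta\leq\varepsilon^2$, we have $g(\theta)\geq\kappa-\varepsilon^2/\Lambda$. So (\ref{KEY}) gives
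\begin{align*}
d=o(\varepsilon),\qquad Ns=o(\varepsilon^2).
\end{align*}

As $d<1$, the set $F$ has at least $n$ elements. Replace it by the $n$ elements with the largest $|\langle x,\omega_k\rangle|$, and redefine $r,q',y,t$ accordingly. Let $\Pi$ be the projection onto the span of $\{\omega_k\}_{k\in F}$. Then
\begin{align*}
N\|\Pi x\|^2=n-d,\qquad N\|x-\Pi x\|^2=\theta+d,\qquad\sqrt N\|x-h\|=o(\varepsilon).
\end{align*}
Thus $Nr=N\|h-\Pi h\|^2=\theta+o(\varepsilon)$. It follows that $s\leq r$ and $L_2=\log(1/\theta)+o(\varepsilon)\geq\varepsilon/2$. Since $\Pi h$ is a multiple of $y$,
\begin{align*}
N\sigma=d+N\operatorname{dist}(\Pi x,\mathbb Ry)^2\leq d+N\|x-h\|^2=o(\varepsilon).
\end{align*}
Finally $nq_1\leq u_{11}/p_1=O(1)$. This proves (\ref{LOC}) and (ii).

\medskip\noindent\textbf{Step 2: Comparison of $J(s,r)$ with $\Phi(N)$.}
Let $p''$ and $q''$ be $p$ and $q$ conditioned on the complements of $E$ and $F$. Define
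\begin{align*}
\mathcal E_1\coloneqq\log n-H(p')-H(q')\geq0,\qquad\mathcal E_2\coloneqq s\big(\log n-H(p'')\big)-rH(q'').
\end{align*}
The identity $H(p)=\eta(s)+(1-s)H(p')+sH(p'')$, its analogue for $q$, and $s\leq r$ give
\begin{align}\label{CHAIN}
S\geq J(s,r)-\mathcal E_1-\mathcal E_2.
\end{align}
By (\ref{LOC}) we have $L_1\geq L_2+2\log n$ and $\lambda\coloneqq L_1s+L_2r=o(1)$. The function $J$ is concave, with gradient $(L_1,L_2)$ at $(s,r)$. Therefore $J(s,r)-\Phi(N)\geq\lambda-\lambda_0$, where
\begin{align*}
\lambda_0\coloneqq\min_{0\leq\gamma\leq\phi}\{L_1\sin^2\gamma+L_2\sin^2(\phi-\gamma)\}=\frac{L_1+L_2-|L_1+L_2e^{2i\phi}|}2.
\end{align*}
Here the minimum is attained at $2\gamma=\arg(L_1+L_2e^{2i\phi})\in[0,2\phi]$. In particular,
\begin{align}\label{L0}
\lambda_0(L_1+L_2-\lambda_0)=L_1L_2(1-n/N).
\end{align}

Put
\begin{align*}
X\coloneqq h-\sqrt{1-s}\,x,\quad Y\coloneqq h-\sqrt{1-r}\,y,\quad w\coloneqq L_1X+L_2Y-\lambda h,\quad v\coloneqq\frac w{L_1-\lambda}.
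\end{align*}
We have $\|X\|^2=\langle X,h\rangle=s$ and $\|Y\|^2=\langle Y,h\rangle=r$. Expanding gives
\begin{align}\label{L1}
\lambda(L_1+L_2-\lambda)=\|w\|^2+L_1L_2\|X-Y\|^2=\|w\|^2+L_1L_2(1-t^2-\Gamma),
\end{align}
where $\Gamma$ is the Gram determinant of $x,y,h$. The vector $w-(L_1+L_2-\lambda)h$ lies in the span of $x$ and $y$. Hence
\begin{align*}
\Gamma=(1-t^2)\operatorname{dist}(h,\operatorname{span}\{x,y\})^2\leq\frac{(1-t^2)\|w\|^2}{(L_1+L_2-\lambda)^2}.
\end{align*}
By (\ref{NEAR}), $t\to1$, so $L_1L_2\Gamma\leq o(1)\|w\|^2$. Subtracting (\ref{L0}) from (\ref{L1}), we find
\begin{align*}
(\lambda-\lambda_0)(L_1+L_2-\lambda-\lambda_0)\geq(1-o(1))\|w\|^2+L_1L_2\sigma.
\end{align*}
The second factor on the left lies in $(0,L_1+L_2]$.

Let $K$, $c$ and $f$ be as in Lemma \ref{SCAL}, with $L=L_1$. Then
\begin{align*}
\frac{L_1^2}{L_1+L_2}\geq\frac{L_1^2}{2(L_1-\log n)}\geq\frac98K,
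\end{align*}
the last inequality being equivalent to $(L_1-3\log n)^2\geq0$. Since $9/8>11/10$, we conclude that
\begin{align}\label{GAIN}
J(s,r)-\Phi(N)\geq\frac{11}{10}K\|v\|^2+\frac12L_2\sigma.
\end{align}
It remains to show that this gain covers $\mathcal E_1$ and $\mathcal E_2$.

\medskip\noindent\textbf{Step 3: Estimate of $\mathcal E_1$.}
Let $\bar\omega\coloneqq|F|^{-1/2}\sum_{k\in F}\omega_k$ and $d_F\coloneqq\operatorname{dist}(y,\mathbb R\bar\omega)$. Define $d_E$ similarly from $x$. By (\ref{LOC}) and $\psi(u)\leq(u-1)^2$,
\begin{align*}
\log|F|-H(q')=\frac1{|F|}\sum_{k\in F}\psi(|F|q_k')=O(\|y-\bar\omega\|^2)=O(d_F^2).
\end{align*}
The same holds for $p'$, so $\mathcal E_1=O(d_E^2+d_F^2)$. Also
\begin{align*}
t^2\leq M^2\Big(\sum_{j\in E}\sqrt{p_j'}\Big)^2\Big(\sum_{k\in F}\sqrt{q_k'}\Big)^2=\frac nN(1-d_E^2)(1-d_F^2).
\end{align*}
Hence $\mathcal E_1=O(\sigma)$. In case (i) this gives $\mathcal E_1\leq o(L_2)\sigma$.

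In case (ii), $d_E=0$ and the numbers $x_k\coloneqq\langle x,\omega_k\rangle$ satisfy $|x_k|\leq M$. Since $t^2\leq\sum_{k\in F}x_k^2$, we have $\sum_{k\in F}(M^2-x_k^2)\leq\sigma$. Thus $\sum_{k\in F}(M-|x_k|)\leq\sigma/M$, and so $\sum_{k\in F}(M-|x_k|)^2\leq N\sigma^2$. For $k\in F$,
\begin{align*}
\langle v,\omega_k\rangle=\sqrt{q_k}-c_1x_k,\qquad c_1\coloneqq\frac{L_1\sqrt{1-s}}{L_1-\lambda}=1+o(1).
\end{align*}
Replacing $x_k$ by $|x_k|$ does not increase the modulus of $\sqrt{q_k}-c_1x_k$. Consequently
\begin{align*}
(1-r)d_F^2\leq\sum_{k\in F}(\sqrt{q_k}-c_1M)^2\leq2\|v\|^2+2c_1^2N\sigma^2.
\end{align*}
Here $N\sigma=o(L_2)$. So in both cases
\begin{align}\label{E1}
\mathcal E_1\leq O(1)\|v\|^2+o(L_2)\sigma.
\end{align}

\medskip\noindent\textbf{Step 4: Estimate of $\mathcal E_2$.}
Define positive operators $Z$ and $Q$ by
\begin{align*}
Zx=x,\qquad Z\tau_j=np_j''\tau_j\quad(j\notin E),\qquad Q\omega_k=q_k''\omega_k\quad(k\notin F),
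\end{align*}
each being zero on the orthogonal complement of the vectors listed for it. Let $\rho\coloneqq-L_2Y/(L_1-\lambda)$, and let $\rho_0$ be its component in $\ker Z$. The vector $v-(X-\rho)$ is a multiple of $x$. Hence
\begin{align*}
\|v\|^2\geq\sum_{j\notin E}\big(\sqrt{p_j}-\langle\rho,\tau_j\rangle\big)^2+\|\rho_0\|^2.
\end{align*}
Sum (\ref{SC}) over $j\notin E$, with $(a,b,z)=(\sqrt{p_j},\langle\rho,\tau_j\rangle,np_j'')$, and add $0\leq(K+f(0))\|\rho_0\|^2$. As $f(1)=0$, we obtain
\begin{align}\label{T1}
s\big(\log n-H(p'')\big)\leq K\|v\|^2+\langle f(Z)\rho,\rho\rangle.
\end{align}

For $k\notin F$ we have $\omega_k\perp y$, and so
\begin{align*}
\langle Z\omega_k,\omega_k\rangle=\langle x,\omega_k\rangle^2+n\sum_{j\notin E}p_j''\langle\tau_j,\omega_k\rangle^2\leq1-t^2+\frac nN=1+\sigma.
\end{align*}
Thus $\operatorname{tr}(ZQ)\leq1+\sigma$. For $\delta>0$ let $Q_\delta\coloneqq Q+\delta I$. Since $\|Z\|\leq n$,
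\begin{align*}
\|Q_\delta^{1/2}ZQ_\delta^{1/2}\|=\|Z^{1/2}Q_\delta Z^{1/2}\|\leq1+\sigma+n\delta,\qquad\text{that is,}\qquad Z\leq(1+\sigma+n\delta)Q_\delta^{-1}.
\end{align*}
By Theorem \ref{LOW}, $f$ preserves this operator inequality. Using $f(z)\leq c\log z$ for $z\geq1$, we get
\begin{align*}
\langle f(Z)Y,Y\rangle\leq\sum_{k\notin F}q_kf\Big(\frac{1+\sigma+n\delta}{q_k''+\delta}\Big)\leq cr\big(H(q'')+\sigma+n\delta\big).
\end{align*}
Letting $\delta\to0$ gives
\begin{align*}
\langle f(Z)\rho,\rho\rangle\leq\chi r\big(H(q'')+\sigma\big),\qquad\chi\coloneqq\frac{cL_2^2}{(L_1-\lambda)^2}.
\end{align*}
Now $\sqrt c\,L_2\leq L_2+\frac74\log n\leq L_1-\lambda$. So $\chi\leq1$, and also $\chi\leq\sqrt\chi=O(L_2/L_1)=o(L_2)$. Together with (\ref{T1}), this gives
\begin{align}\label{E2}
\mathcal E_2\leq K\|v\|^2+o(L_2)\sigma.
\end{align}

\medskip
Finally, we combine (\ref{CHAIN}), (\ref{GAIN}), (\ref{E1}) and (\ref{E2}). Since $K\to\infty$,
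\begin{align*}
S-\Phi(N)\geq\Big(\frac K{10}-O(1)\Big)\|v\|^2+\Big(\frac12-o(1)\Big)L_2\sigma\geq0.
\end{align*}
This contradicts $S<\Phi(N)$.
\end{proof}

Following \cite{KP,MK}, we close with an application to groups. Let $G$ be a compact group with normalized Haar measure. For $\pi\in\widehat G$, let $d_\pi$ be its dimension and $\pi_{i,j}$ its matrix elements in an orthonormal basis. By the Peter-Weyl theorem \cite{F}, the functions $\sqrt{d_\pi}\,\pi_{i,j}$ form an orthonormal basis of $\mathcal L^2(G)$.

\begin{corollary}
Let $\{G_k\}$ be a countable Borel partition of $G$. Let $N\geq1$ satisfy $d_\pi\int_{G_k}|\pi_{i,j}|^2\leq1/N$ for all $\pi,i,j,k$. For a unit vector $h\in\mathcal L^2(G)$, put $p_{\pi,i,j}=d_\pi|\langle h,\pi_{i,j}\rangle|^2$ and $q_k=\int_{G_k}|h|^2$. Then
\begin{align*}
H(p)+H(q)\geq\log N+\frac\kappa{30N}.
\end{align*}
If $N\geq N_0$, then $H(p)+H(q)\geq\Phi(N)$.
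\end{corollary}
\begin{proof}
Let $A_{\pi,i,j}$ be the projection onto the span of $\pi_{i,j}$, and let $B_k$ be multiplication by the indicator of $G_k$. Then $\|B_kA_{\pi,i,j}^*\|^2=d_\pi\int_{G_k}|\pi_{i,j}|^2$. Apply Theorems \ref{GAP} and \ref{MAIN}.
\end{proof}

For abelian $G$, the hypothesis only says that each $G_k$ has measure at most $1/N$.

\begin{remark}
We have not computed $N_0$. The identity $C(N)=\Phi(N)$ holds for every integer $N$, by (\ref{TWO}). For non-integer $N$ between $2$ and $N_0$ we prove only the estimate (\ref{TWO}), and we do not know whether $C(N)=\Phi(N)$ there.
\end{remark}

\begin{thebibliography}{99}
\bibitem{A} K. Abdelkhalek, R. Schwonnek, H. Maassen, F. Furrer, J. Duhme, P. Raynal, B.-G. Englert and R. F. Werner. Optimality of entropic uncertainty relations. arXiv:1509.00398, 2015.
\bibitem{ABBG} R. Adamczak, A. Bednorz, W. Bednorz and P. Godlewski. Sharp entropy uncertainty for Haar bases. arXiv:2612.47349, 2026.
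\bibitem{BWW} M. Berta, S. Wehner and M. M. Wilde. Entropic uncertainty and measurement reversibility. \emph{New J. Phys.}, 18:073004, 2016.
\bibitem{CCYZ} P. J. Coles, R. Colbeck, L. Yu and M. Zwolak. Uncertainty relations from simple entropic properties. \emph{Phys. Rev. Lett.}, 108:210405, 2012.
\bibitem{CP} P. J. Coles and M. Piani. Improved entropic uncertainty relations and information exclusion relations. \emph{Phys. Rev. A}, 89:022112, 2014.
\bibitem{VS} J. I. de Vicente and J. S\'anchez-Ruiz. Improved bounds on entropic uncertainty relations. \emph{Phys. Rev. A}, 77:042110, 2008.
\bibitem{D} D. Deutsch. Uncertainty in quantum measurements. \emph{Phys. Rev. Lett.}, 50:631--633, 1983.
\bibitem{F} G. B. Folland. \emph{A Course in Abstract Harmonic Analysis}. CRC Press, 1995.
\bibitem{FL} R. L. Frank and E. H. Lieb. Entropy and the uncertainty principle. \emph{Ann. Henri Poincar\'e}, 13:1711--1717, 2012.
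\bibitem{FBTSC} F. Furrer, M. Berta, M. Tomamichel, V. B. Scholz and M. Christandl. Position-momentum uncertainty relations in the presence of quantum memory. \emph{J. Math. Phys.}, 55:122205, 2014.
\bibitem{K} K. Kraus. Complementary observables and uncertainty relations. \emph{Phys. Rev. D}, 35:3070--3075, 1987.
\bibitem{KP} M. Krishna and K. R. Parthasarathy. An entropic uncertainty principle for quantum measurements. \emph{Sankhy\=a Ser. A}, 64(3), 2002.
\bibitem{LP} H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty II. \emph{Bell System Tech. J.}, 40:65--84, 1961.
\bibitem{L} K. L\"owner. \"Uber monotone Matrixfunktionen. \emph{Math. Z.}, 38:177--216, 1934.
\bibitem{MU} H. Maassen and J. B. M. Uffink. Generalized entropic uncertainty relations. \emph{Phys. Rev. Lett.}, 60:1103--1106, 1988.
\bibitem{MK} K. Mahesh Krishna. Continuous Krishna-Parthasarathy entropic uncertainty principle. arXiv preprint, May 2024.
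\bibitem{RM} A. Riccardi and L. Maccone. Tight entropic uncertainty relations. arXiv:2605.01832, 2026.
\bibitem{RPZ} \L. Rudnicki, Z. Pucha\l a and K. \.Zyczkowski. Strong majorization entropic uncertainty relations. \emph{Phys. Rev. A}, 89:052115, 2014.
\bibitem{R} M. Rumin. An entropic uncertainty principle for positive operator valued measures. arXiv:1109.5889, 2011.
\bibitem{SNM} J. Shamsul Shaari, R. N. M. Nasir and S. Mancini. Entropic uncertainty relations from representations in bases and frames. arXiv:2612.01263, 2026.
\bibitem{ZBP} S. Zozor, G. M. Bosyk and M. Portesi. General entropy-like uncertainty relations in finite dimensions. \emph{J. Phys. A}, 47:495302, 2014.
\end{thebibliography}

\end{document}
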